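# Max-Margin Classification with Many Classes: The Roads Meet at Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Muthukumar and Thrampoulidis showed that the multiclass support vector machine (SVM), a one-vs-all SVM and least squares all return the minimum-norm interpolator when the dimension $p$ far exceeds the sample size $n$. With $k$ classes, however, the SVM already exists when $p$ is of order $(n/k)\log k$, where the labels cannot be interpolated. We ask what becomes of the equivalence there. For Gaussian mixtures with many classes and an arbitrary noise covariance, we prove that it survives with a different endpoint: *ridge regression on the one-hot labels, with an explicit positive penalty*. Under a non-degeneracy condition, the weight matrices align, almost all pairwise decision boundaries agree, and the test error has a sharp threshold given by the ridge formula. The penalty cannot be dropped. There are mixtures on which the error of the SVM tends to $0$ while that of least squares tends to $1$, and others on which the reverse holds.

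## 1 Introduction

On separable data, gradient descent on the cross-entropy (CE) loss converges in direction to the multiclass SVM [SHN+18]. Experiments often find the square loss just as accurate [HB21]. Wang, Muthukumar and Thrampoulidis [WMT21] gave an explanation. For isotropic Gaussian mixtures of moderate signal strength with $p\gtrsim k^3n\log(kn)$, every SVM constraint is active. The SVM then splits into $k$ one-vs-all (OvA) problems and makes the same predictions as the minimum-norm interpolator (MNI).

This mechanism needs $p\ge n$. For two classes little is lost, because noisy data are separable only when $p\gtrsim n$. For many classes, a long range of dimensions opens up in which the SVM fits every label although $p\ll n$. This suggests a question.

*When the multiclass SVM does not interpolate, is it still a square-loss classifier, and if so, which one?*

### 1.1 Our Contributions

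- We identify a penalty $\lambda_\star$, the root of one scalar equation, such that the multiclass SVM, a shifted OvA-SVM and ridge regression at $\lambda_\star$ have nearly the same direction (Theorem 1). The bound is non-asymptotic and assumes no bound on the covariance spectrum.
- We prove that almost all pairwise decision boundaries also agree in the covariance norm, which governs predictions (Theorem 2). This covers power-law spectra. For well-conditioned covariances it covers all $(2+\epsilon)\frac nk\log k\le p\le nk^{1-\epsilon}$ (Corollary 1).
- We derive a sharp threshold for the test error (Theorem 3), and show that unregularized CE and square loss can have opposite limiting errors (Corollary 2).

### 1.2 Related Work

**Equivalence of loss functions.** Exact equality of the SVM and the MNI is studied in [MNS+21, HMX21, ASH21] for two classes and in [WMT21] for several. Approximate equality for general losses is proved in [LM23]. The error of the MNI with growing $k$ is determined in [SAS22, WS23]. All of these results concern interpolation.

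**Precise asymptotics.** For fixed $k$ and $p\asymp n$, Gaussian mixtures are analyzed in [TOS20] for the square loss and in [LSG+21] for general convex losses. The latter is the closest earlier work on our model. It assumes bounded spectra and describes the law of the estimator through $k\times k$ fixed-point equations. Resolvents of the covariance appear there, as they do for the binary SVM [MRSY19]. We let $k$ grow, solve for the resolvent parameter, and compare two estimators on the same sample. That overparameterization can act as a ridge penalty is familiar from regression [BLLT20], but the penalty found here is positive even when $p\ll n$.

**Rare labels.** The capacity of one linear classifier with rare positive labels goes back to Gardner [Gar88]; see also [BV21]. Our feasible point is a version of her calculation, and it truncates scores in the way described in [LZZ25]. Owen [Owe07] showed that a rare class affects logistic regression only through its mean, by a tilting of the majority distribution. Our dual weights use a related tilting. Sharp capacity thresholds for linear associative memories appear in [BKN+26, GGM26]. To our knowledge, none of these works identifies the multiclass SVM with ridge regression.

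### 1.3 Organization

Section 2 defines the model. Section 3 states the equivalence, and Sections 4 and 5 give its consequences for the error. Section 6 proves the theorems from five lemmas, which are proved in the appendix.

**Notation.** We write $\ell=\log k$ and $\|w\|_B^2=w^\top Bw$. Averages over training samples and over classes are denoted by $\hat{\mathbb E}$ and $\operatorname{avg}_c$. The standard normal density and tail are $\varphi$ and $Q$. Positive constants $C,c_0$, and those in $O(\cdot)$, depend only on the constant $K$ below, and $k$ is assumed larger than such a constant. "W.h.p." means with probability at least $1-C/k$.

## 2 Problem setting

### 2.1 Data model

There are $k$ classes with $m$ samples each, so $n=km$. The samples of class $c$ are indexed by $I_c$ and have average $\bar x_c$. The features are
$$x_j=\mu_{y_j}+q_j\in\mathbb R^p,\qquad \mu_c\sim\mathcal N(0,\Gamma),\qquad q_j\sim\mathcal N(0,\Sigma),$$
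where $\Sigma\succ0$ and all $\mu_c,q_j$ are independent. Thus $\bar x_c$ has covariance $\bar\Sigma=\Gamma+\Sigma/m$. Let $X\in\mathbb R^{p\times n}$ and $Y\in\mathbb R^{k\times n}$ hold the features and one-hot labels.

**Assumption 1.** $m\ge\log^{10}k$, and $\Gamma\preceq\frac Km\Sigma$ for a constant $K$.

The second condition puts the means on the scale of their estimation error. For $\Sigma=I$ it gives $\mathbb E\|\mu_c\|_2^2\lesssim kp/n$, the low-signal case of [WMT21, Corollary 3].

### 2.2 Classification error

A matrix $W$ with rows $w_c$ predicts $\arg\max_cw_c^\top x$. Its error $\mathbb P_e(W)$ is measured on a fresh sample from a uniformly chosen class, given the means and the training set. Predictions are unchanged by positive scaling and by adding one vector to all rows.

### 2.3 Classification algorithms

The **multiclass SVM** is
$$W_{\rm SVM}=\arg\min\|W\|_F\quad\text{s.t.}\quad(w_{y_j}-w_c)^\top x_j\ge1\quad\text{for all }j\text{ and }c\ne y_j.\tag{1}$$
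Its rows sum to zero, since centering preserves the constraints and cannot increase the norm.

The **OvA-SVM with threshold $\theta$** solves, separately for each class,
$$\min\|w\|_2\quad\text{s.t.}\quad w^\top x_j\ge1+\theta\ \ (j\in I_c),\qquad w^\top x_j\le\theta\ \ (j\notin I_c).\tag{2}$$
We center the $k$ solutions and call the result $W_{\rm OvA}$. The simplex OvA classifier of [WMT21] is the case $\theta=-1/k$.

**Ridge regression** is
$$W_\lambda=\arg\min\ \tfrac1n\|Y-WX\|_F^2+\lambda\|W\|_F^2.\tag{3}$$
As $\lambda\downarrow0$ it becomes ordinary least squares if $p<n$, and the MNI otherwise.

## 3 Equivalence of solutions

### 3.1 The implicit penalty

For $\lambda\ge0$ put $R=(\Sigma+\lambda I)^{-1}$ and
$$d=\operatorname{tr}(\Sigma R),\qquad s^2=\operatorname{tr}(\bar\Sigma\Sigma R^2),\qquad\gamma=\lambda\operatorname{tr}(\bar\Sigma R^2),\qquad\nu=\lambda\operatorname{tr}(\bar\Sigma\Sigma R^3).$$
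Here $d$ is the usual number of degrees of freedom. We will see that $s^2$ is the variance of a class score and $\gamma$ is the margin in the same units. The quantity $\nu=-\frac\lambda2\partial_\lambda s^2$ measures how strongly $s^2$ responds to the penalty. It satisfies $\nu\le\min(\gamma,s^2)$.

**Definition 1.** The implicit penalty $\lambda_\star$ is the positive root of
$$s^2(\lambda)=2\log\frac n{d(\lambda)}-10\log\log k.\tag{4}$$

Equivalently, $de^{s^2/2}=n/\ell^5$. The left side of this identity decreases strictly to zero. Hence the root is unique, and it exists exactly when $pe^{s^2(0)/2}>n/\ell^5$. The last term in (4) is a lower-order allowance used by the proof.

Here is the intuition. On samples from other classes, the scores of a row $w$ are roughly $\mathcal N(0,\|w\|_\Sigma^2)$. A row with $d$ degrees of freedom can cheaply suppress the largest $d$ of them, which leaves a maximum near $\sqrt{2\log(n/d)}\,\|w\|_\Sigma$. Maximizing $w^\top\bar x_c$ minus this maximum over the unit ball gives $w\propto R\bar x_c$, with $\|R\bar x_c\|_\Sigma^2=2\log(n/d)$. The proof must show that coordinating the $k$ rows gains nothing over this.

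### 3.2 Weights and decision boundaries

Evaluate all quantities at $\lambda_\star$, and set
$$a=s^2+\gamma=\operatorname{tr}(\bar\Sigma R),\qquad\gamma'=\gamma-8\log\ell,\qquad\theta_\star=\frac{s^2+7\log\ell}{\gamma'}.$$
From now on, $W_{\rm OvA}$ uses the threshold $\theta_\star$.

**Theorem 1.** *Let Assumption 1 hold. Suppose that $\lambda_\star$ exists and $\gamma\ge16\log\log k$. Then w.h.p. (1) and (2) are feasible, and both $W=W_{\rm SVM}$ and $W=W_{\rm OvA}$ satisfy*
$$\left\|\frac W{\|W\|_F}-\frac{W_{\lambda_\star}}{\|W_{\lambda_\star}\|_F}\right\|_F\le C\sqrt{\frac{\log\log k}\gamma}.$$

When $\Sigma$ is ill-conditioned, a small change of weights can change predictions greatly. The next theorem therefore works in the covariance norm.

**Theorem 2.** *In the setting of Theorem 1, put $W^*=\gamma'W$ and $W^r=(k+a)W_{\lambda_\star}$. W.h.p., for every $\epsilon\in(0,1)$, the inequality*
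$$\big\|(w_b^*-w_c^*)-(w_b^r-w_c^r)\big\|_\Sigma\le\epsilon\,\|w_b^r-w_c^r\|_\Sigma$$
*holds for all but a fraction $\dfrac{C\log\log k}{\epsilon\sqrt\nu}$ of the pairs of classes $(b,c)$.*

### 3.3 Connection to effective overparameterization

**Corollary 1.** *Let $k\to\infty$ under Assumption 1, and fix $\epsilon\in(0,1)$ and $\alpha>1$. In both cases below, $\lambda_\star$ exists and $\gamma\ge\nu\gtrsim\log k$, so the bounds of Theorems 1 and 2 tend to zero.*

1. *The eigenvalues of $\Sigma$ lie in $[\epsilon,1]$, $\ \operatorname{tr}(\Gamma\Sigma^{-1})+kp/n\ge(2+\epsilon)\log k$, and $p\le nk^{1-\epsilon}$.*
2. *The eigenvalues of $\Sigma$ are $i^{-\alpha}$ for $i\le p$, and $p\gg\frac nk\log k$. In this case $\lambda_\star\asymp(\frac nk\log k)^{-\alpha}$.*

*Proof.* We first record bounds that hold at $\lambda_\star$ for every covariance. Assumption 1 gives $s^2\le a\le(1+K)d/m$. Together with $(d/m)e^{s^2/2}=k/\ell^5$, this yields
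$$c_0m\ell\le d\le n/\ell^5,\qquad s^2\le2\ell,\qquad a\le k.\tag{5}$$

In case 1, $s^2(0)\ge(2+\epsilon)\ell$ and $p\ge m$, so the root exists. Since $s^2\ge s^2(0)/(1+\lambda_\star/\epsilon)^2$, (5) gives $\lambda_\star\gtrsim1$. By Cauchy–Schwarz, $d^2\le p\operatorname{tr}[(\Sigma R)^2]\le2pm\ell$, so (4) gives $s^2\gtrsim\ell$. Finally, $\nu\ge s^2\lambda_\star/(1+\lambda_\star)$.

In case 2, each of $d$, $ms^2$ and $m\nu$ is of order $\lambda^{-1/\alpha}$ for $p^{-\alpha}\le\lambda\le1$. Hence the root of (4) satisfies $\lambda_\star^{-1/\alpha}\asymp m\ell$. ∎

In case 2 the SVM behaves like a regression with about $(n/k)\log k$ degrees of freedom, however large $p$ is. The MNI uses $n$.

## 4 Generalization bounds

Define $\mathsf{SNR}(\lambda)=\operatorname{tr}(\Gamma R)/s$. Limits of errors below are in probability.

**Theorem 3.** *Let $k\to\infty$ under Assumption 1. Suppose that $\lambda_\star$ exists and $\nu/(\log\log k)^2\to\infty$.*

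*(a) If $\limsup\mathsf{SNR}(\lambda_\star)^2/(2\log k)<1$, the errors of $W_{\rm SVM}$, $W_{\rm OvA}$ and $W_{\lambda_\star}$ tend to $1$.*

*(b) If $\liminf\mathsf{SNR}(\lambda_\star)^2/(2\log k)>1$, the error of $W_{\lambda_\star}$ tends to $0$. So do those of $W_{\rm SVM}$ and $W_{\rm OvA}$, once a data-dependent set of $o(k)$ classes is removed from the test problem.*

*(c) If in (b) also $m\ge k^5(1+\|\Sigma\|_2/\lambda_\star)^2$, then $\mathbb P_e(W_{\rm SVM})\to0$ with no class removed.*

*For $W_\lambda$ alone, the criteria in (a) and (b) hold under Assumption 1 at any $\lambda\ge0$ with $1\le s^2\le30\ell$ and $d\le n/\ell^5$.*

## 5 Conditions for benign overfitting

The SVM has zero training error, so Theorem 3 locates its benign overfitting threshold at
$$\operatorname{tr}\big(\Gamma(\Sigma+\lambda_\star I)^{-1}\big)=s(\lambda_\star)\sqrt{2\log k}.$$
For $\Sigma=I$ the SNR does not depend on $\lambda$, which is why the penalty is invisible in isotropic models. With anisotropic noise it can decide the outcome.

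**Corollary 2.** *There is a sequence of mixtures with $\mathbb P_e(W_{\rm SVM})\to0$ and $\mathbb P_e(W_0)\to1$. There is another with $\mathbb P_e(W_{\rm SVM})\to1$ and $\mathbb P_e(W_0)\to0$. In both, $\Sigma$ has condition number at most $8$.*

*Proof.* Take $m=k^6$ and two blocks of coordinates. The first has size $p_1=\lceil2m\ell\rceil$, with $\Sigma=I$ and $\Gamma=3I/m$. The second has size $\beta p_1$, with $\Sigma=\sigma I$ and $\Gamma=0$. Put $f_1=1/(1+\lambda)$ and $f_2=\sigma/(\sigma+\lambda)$. Then
$$\frac{s^2}{2\ell}\to F(\lambda):=4f_1^2+\beta f_2^2,\qquad\frac{\mathsf{SNR}^2}{2\ell}\to\frac{9f_1^2}{F(\lambda)}.$$
By (4), $\lambda_\star$ tends to the root of $F=1$. So the SVM succeeds if $F(2)<1$ and fails if $F(2)>1$. Least squares succeeds if $\beta<5$ and fails if $\beta>5$.

The choice $(\beta,\sigma)=(6,\frac14)$ gives $F(2)=\frac{14}{27}$. The choice $(1,8)$ gives $F(2)=\frac{244}{225}$. In both cases Corollary 1, after rescaling the features, supplies the condition on $\nu$. ∎

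Neither unregularized loss dominates the other. In both examples, ridge regression at $\lambda_\star$ has the same limiting error as the SVM.

## 6 Proofs of main results

**Argument sketch and notation.** Write $\lambda=\lambda_\star$ and $\|w\|_+=\|w\|_{\Sigma+\lambda I}$. This norm is dual to $\|\cdot\|_R$. We compare every classifier with the matrix $V$ whose rows are
$$v_c=R\bar x_c.$$
First we perturb $V$ into a feasible point. Next we put weights on the highest-scoring classes of each sample, and use them as an approximate dual solution. Comparing the two gives Theorem 1. It also shows that the weighted classes are nearly tied under the SVM, and Theorem 2 extracts information from these ties.

To decouple the samples from their class averages, draw independent $\bar g_c\sim\mathcal N(0,\Sigma/m)$. Set $\delta_c=\bar x_c-\bar g_c$ and
$$g_j=x_j-\delta_{y_j}.$$
The $g_j$ are i.i.d. $\mathcal N(0,\Sigma)$ and independent of all $\mu_c$ and $\bar x_c$.

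The first two lemmas hold at any $\lambda\ge0$ with $s^2\le30\ell$ and $d\le n/\ell^5$.

**Lemma 1 (Inner products).** *W.h.p., for all $z,z'$ among the vectors $\mu_c,\bar x_c,\bar g_c,\delta_c$ ($c\le k$) and all $B\in\{R,\ \Sigma R^2,\ \lambda R^2,\ \lambda\Sigma R^3\}$,*
$$|z^\top Bz'-\mathbb Ez^\top Bz'|\le C\ell^{-4}.$$
*In particular, the Gram matrices of the $v_c$ in the inner products $\Sigma+\lambda I$, $\Sigma$, $\lambda I$ and $\lambda\Sigma R$ are entrywise within $C\ell^{-4}$ of $aI$, $s^2I$, $\gamma I$ and $\nu I$.*

**Lemma 2 (Ridge regression).** *W.h.p. $\max_c\|(k+a)w_{\lambda,c}-v_c\|_+\le C\ell^{-2}$.*

**Lemma 3 (A feasible point).** *W.h.p. the following holds for every class $c$ and every $e\in\mathbb R^n$ with $\|e\|_2\le\sqrt d$ and $\sum_{j\in I_c}e_j=0$. There is $u$ with $\|u\|_+\le C$ and $u^\top v_c=0$ such that*
$$(v_c+u)^\top x_j-e_j\ \begin{cases}=v_c^\top\bar x_c,&j\in I_c,\\ \le s^2+7\log\ell,&j\notin I_c.\end{cases}$$

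**Lemma 4 (Dual weights).** *Let $\zeta=1+1/\ell$. There are random weights $\pi_{cj}\ge0$ with $\sum_c\pi_{cj}=1$ such that, w.h.p.:*

*(a) $\pi_{cj}\le C\ell^{-9/2}m/d$ and $k\hat{\mathbb E}\pi_c\le3$ for all $c,j$.*

*(b) $\hat{\mathbb E}\sum_c\pi_c|v_c^\top g-s^2|\le C$.*

*(c) $\max_c\|k\hat{\mathbb E}[\pi_cg]-\zeta\Sigma v_c\|_R\le C\ell^{-3/2}$.*

*(d) For all $f_1,\dots,f_k$ with $\|f_c\|_+\le\ell$,*
$$\hat{\mathbb E}\Big|\sum_c\pi_ce^{\mathrm if_c^\top g}\Big|^2\le\frac1{k^2}\sum_{b,c}e^{-r_{bc}^2/2}+\frac C\ell,$$
*where $r_{bc}$ is the $\|\cdot\|_\Sigma$-distance from $f_b-f_c$ to $\operatorname{span}(v_b,v_c)$.*

**Lemma 5 (Average scores).** *W.h.p. $\hat{\mathbb E}|w^\top x|\ge c_0\|w\|_+-\sqrt\lambda\|w\|_2$ for all $w$, and $\hat{\mathbb E}|v_c^\top x|\le C\sqrt\ell$ for all $c$.*

We work on the intersection of these events.

### 6.1 Proof of Theorem 1

**Step 1: Comparison with a feasible point.** Apply Lemma 3 with $e=0$ to each class, and collect the corrections in a matrix $U$. By Lemma 1,
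$$v_c^\top\bar x_c\ge a-1\ge s^2+7\log\ell+\gamma'.$$
So $(V+U)/\gamma'$ is feasible for (2) at $\theta_\star$, and hence for (1).

For either choice of $W$, the matrix $W^*=\gamma'W$ therefore has centered rows, margins at least $\gamma'$, and $\|W^*\|_F\le\|V+U\|_F$. These are the only properties of $W^*$ used in Sections 6.1 and 6.2. Put $\Delta=W^*-V$ and
$$D^2=\lambda\operatorname{avg}_c\|\Delta_c\|_2^2,\qquad N=\operatorname{avg}_c\|\Delta_c\|_+,\qquad P=\lambda\operatorname{avg}_c\Delta_c^\top v_c,\qquad\kappa=\operatorname{avg}_c\Delta_c^\top\Sigma v_c.$$
Since $\langle U,V\rangle=0$, the norm comparison gives
$$2P+D^2\le C.\tag{6}$$

**Step 2: The weighted slack.** Let $z_{cj}=w_c^{*\top}x_j-\gamma'\mathbf 1\{c=y_j\}$ and $M_j=z_{y_jj}$. The margin constraints say that $M_j=\max_cz_{cj}$. Hence
$$S:=\hat{\mathbb E}\sum_c\pi_c(M-z_c)\ge0.$$
Write $z_{cj}=s^2+\Delta_c^\top g_j+e_{cj}$, where
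$$e_{cj}=(v_c^\top g_j-s^2)+\big(v_c^\top\delta_{y_j}-\gamma'\mathbf 1\{c=y_j\}\big)+\Delta_c^\top\delta_{y_j}.$$
We claim that
$$\hat{\mathbb E}\sum_c\pi_c|e_c|\le C+C\ell^{-2}N.\tag{7}$$

The first term of $e_{cj}$ is handled by Lemma 4(b). For the others, let $\omega_{cb}=\frac1m\sum_{j\in I_b}\pi_{cj}$. By Lemma 4(a), $\omega_{cb}\le C\ell^{-9/2}m/d$ and $\sum_b\omega_{cb}\le3$. The second term is $O(\ell)$ if $c=y_j$ and $O(1)$ otherwise, so it contributes $O(1)$. The third contributes $\operatorname{avg}_c\sum_b\omega_{cb}|\Delta_c^\top\delta_b|$. For any choice of signs, Lemma 1 gives
$$\Big\|\sum_b\pm\omega_{cb}\delta_b\Big\|_R^2\le\frac{Cd}m\sum_b\omega_{cb}^2+C\ell^{-4}\le C\ell^{-4}.$$
Duality of the norms now proves (7).

Using $\bar x_c=(\Sigma+\lambda I)v_c$ in the first line below, and (7) with Lemma 4(c) in the second, we get
$$\hat{\mathbb E}M=\operatorname{avg}_cw_c^{*\top}\bar x_c-\gamma'=s^2+P+\kappa+O(\log\ell),$$
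$$\hat{\mathbb E}\sum_c\pi_cz_c=s^2+\zeta\kappa+O(1+\ell^{-3/2}N).$$
Multiply the first line by $\zeta$ and subtract the second. The term $\kappa$ cancels, and
$$S+\frac1\ell\hat{\mathbb E}M\le\zeta P+C\log\ell+C\ell^{-3/2}N.\tag{8}$$

**Step 3: Directions of large variance.** The Euclidean quantity $D$ does not control $N$. The extra term on the left of (8), obtained by taking $\zeta>1$, does.

The numbers $z_{cj}+\gamma'/k$ sum to zero over $c$, so their mean absolute value is at most twice their maximum. Thus $\operatorname{avg}_c|w_c^{*\top}x_j|\le2M_j+4\gamma'/k$. Applying Lemma 5 to each $\Delta_c$, and using $\gamma'\le k$, gives
$$c_0N\le2\hat{\mathbb E}M+D+C\sqrt\ell.$$
Insert this and (6) into (8). For large $k$ the term $C\ell^{-3/2}N$ is absorbed, and we obtain
$$S+D^2+N/\ell\le C\log\ell.\tag{9}$$

By Lemmas 1 and 2, $\frac\lambda k\|W^*-W^r\|_F^2\le C\log\ell$ and $\frac\lambda k\|W^r\|_F^2\ge\gamma/2$. Normalizing proves the theorem. ∎

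### 6.2 Proof of Theorem 2

Let $\sigma=\epsilon\sqrt\nu/7$ and $\eta=(\log\ell)/\sigma$. We may assume $\eta\le1$, since otherwise the claim is trivial. By (5), $\eta\ge1/\ell$.

**Step 1: Ties align phases.** Call a class *tame* if $\|\Delta_c\|_+\le\ell\sigma$ and $\sqrt\lambda\|\Delta_c\|_2\le\sigma$. By (9) and Markov's inequality, all but a fraction $C\eta$ of the classes are tame. Set $f_c=\Delta_c/\sigma$ for tame classes and $f_c=0$ for the rest.

By (7) and (9),
$$\hat{\mathbb E}\sum_c\pi_c\big|\Delta_c^\top g-(M-s^2)\big|\le C\log\ell.$$
By Lemma 4(a), the classes that are not tame carry average weight at most $C\eta$. Therefore
$$\hat{\mathbb E}\Big|\sum_c\pi_ce^{\mathrm if_c^\top g}-e^{\mathrm i(M-s^2)/\sigma}\Big|\le C\eta.$$
The left side of Lemma 4(d) is then at least $1-C\eta$. Consequently, all but a fraction $C\eta$ of the pairs consist of two tame classes and have $r_{bc}\le1$.

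**Step 2: The two remaining directions.** For such a pair with $b\ne c$, write $\Delta_b-\Delta_c=w+w'$, where $w\in\operatorname{span}(v_b,v_c)$ and $\|w'\|_\Sigma\le\sigma$. The matrix $B=\lambda\Sigma R$ satisfies $B\preceq\Sigma$ and $B\preceq\lambda I$, so $\|w\|_B\le3\sigma$. By Lemma 1, $\|w\|_\Sigma\le2s\|w\|_B/\sqrt\nu$ on this span. Since $\nu\le s^2$,
$$\|\Delta_b-\Delta_c\|_\Sigma\le\frac{7\sigma s}{\sqrt\nu}=\epsilon s,\qquad\|\Delta_b-\Delta_c\|_+\le2\epsilon s.\tag{10}$$
Finally, replacing $V$ by $W^r$ costs $O(\ell^{-2})$, while $\|w_b^r-w_c^r\|_\Sigma=\sqrt2s+O(\ell^{-2})$ and $\epsilon s\ge1$. ∎

### 6.3 Proof of Theorem 3

**Step 1: An error criterion.** Suppose $s\ge1$. Let $\mathcal A$ contain at least $k/2$ classes, and suppose that $w_b=\bar w+v_b+f_b$ for $b\in\mathcal A$, with $\max_b\|f_b\|_+=o(s)$. Put $T=\operatorname{tr}(\Gamma R)$, and take a test point $x=\mu_c+q$ with $c\in\mathcal A$.

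Lemma 1 gives $v_b^\top\mu_c=T\mathbf 1\{b=c\}+o(1)$ and $|f_b^\top\mu_c|\le o(s)\sqrt{T+1}=o(T+s^2)$. A union bound gives $\max_b|f_b^\top q|=o_P(s\sqrt\ell)$. The variables $v_b^\top q$ have variances $(1+o(1))s^2$ and correlations $o(1)$. By the Sudakov–Fernique inequality and Gaussian concentration, their maximum over $\mathcal A\setminus\{c\}$ is $(1+o_P(1))s\sqrt{2\ell}$. Hence, uniformly in $c$,
$$w_c^\top x-\max_{b\in\mathcal A\setminus\{c\}}w_b^\top x=T-s\sqrt{2\ell}+o_P(T+s\sqrt\ell).\tag{11}$$

By Lemma 2, this applies to ridge regression with all classes. For the two SVMs, let $\epsilon\to0$ so slowly that $\epsilon\sqrt\nu/\log\ell\to\infty$. Some class $b$ then satisfies (10) with $(1-o(1))k$ classes $c$. Take these as $\mathcal A$, with $\bar w=\Delta_b$. This proves (a), (b) and the final assertion.

For (c), it suffices to extend (10) to every pair. We do so by combining symmetry with the stability of the SVM.

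**Step 2: The multipliers are spread out.** The optimality conditions for $W^*=\gamma'W_{\rm SVM}$ read $\lambda W^*=\beta X^\top/m$. Here column $j$ of $\beta$ is $\sum_{c\ne y_j}\alpha_{cj}(\mathbf e_{y_j}-\mathbf e_c)$, with $\alpha_{cj}\ge0$. Every score matrix $L\in\mathbb R^{k\times n}$ with margins at least $\gamma'$ satisfies
$$\langle\beta,L\rangle\ge\gamma'\sum\alpha_{cj}=\langle\beta,W^*X\rangle=m\lambda\|W^*\|_F^2.\tag{12}$$
By (9), $\lambda\|W^*\|_F^2\le Ck\gamma$, so $\sum\alpha_{cj}\le Cn$.

Split row $c$ of $\beta$ orthogonally as $\bar\beta_c\mathbf 1_{I_c}+\beta_c^\perp$. Then $\bar\beta_c\ge0$ and $\sum_c\bar\beta_c\le Ck$. Apply Lemma 3 with $e_c=\sqrt d\,\beta_c^\perp/\|\beta_c^\perp\|_2$, or with $e_c=0$ if $\beta_c^\perp=0$. Using the resulting score matrix in (12) gives
$$\sqrt d\sum_c\|\beta_c^\perp\|_2\le m\lambda\langle W^*,U-\Delta\rangle\le Cmk\sqrt{\gamma\log\ell}.$$
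Since $\gamma\le Cd/m$, this and (9) imply
$$\sum_c\|\beta_c\|_2\le k\sqrt{m\ell},\qquad\max_c\|w_c^*\|_\Sigma\le k\ell^2.\tag{13}$$

**Step 3: From most pairs to all pairs.** Generate the $\mu_c$ and $q_j$ from one standard Gaussian vector $\omega$. Let $\mathcal G$ be the set of $\omega$ for which the data are separable, (13) holds, and at least half of the pairs $b\ne c$ satisfy (10). This set is invariant under relabeling the classes, and its probability tends to one. Hence the subset $\mathcal G_{bc}$ on which a given pair satisfies (10) has probability at least $1/3$.

By Gaussian isoperimetry and a union bound, with probability tending to one, $\omega$ lies in $\mathcal G$ and within distance $C\sqrt\ell$ of every $\mathcal G_{bc}$. Fix a pair, take $\tilde\omega\in\mathcal G_{bc}$ within this distance, and mark its data and solution with tildes. Assumption 1 gives $\|\Sigma^{-1/2}(X-\tilde X)\|_F\le C\sqrt\ell$.

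Apply (12) to each problem with the score matrix of the other, and add. By (13),
$$\lambda\|W^*-\tilde W^*\|_F^2\le\frac{\langle\beta,\tilde W^*(\tilde X-X)\rangle+\langle\tilde\beta,W^*(X-\tilde X)\rangle}m\le\frac{Ck^2\ell^3}{\sqrt m}.$$
The hypothesis of (c) now gives $\|w_i^*-\tilde w_i^*\|_+\le1$ for every class $i$. Also $\|v_i-\tilde v_i\|_+\le C\sqrt{\ell/m}\le1$. Thus $\|\Delta_b-\Delta_c\|_+\le2\epsilon s+4$ for every pair. This is $o(s)$, because $s^2\ge\nu\to\infty$. So (11) applies with all classes. ∎

## 7 Conclusion and future work

With many classes, the agreement between CE, one-vs-all and square-loss training does not depend on interpolation. The number of classes itself regularizes the max-margin solution, by the amount given in (4).

The results have limits. The rates are logarithmic in $k$, and the classes are balanced and Gaussian. Theorem 3(c) needs many more samples per class than the other statements. We expect that this requirement can be removed, but have not proved it. It would also be interesting to know whether, with the lower-order term in (4) chosen optimally, $d(\lambda_\star)$ counts the active SVM constraints per class. The theorem of [WMT21] would then be the endpoint $d=n$ of a single correspondence.

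## References

[ASH21] N. Ardeshir, C. Sanford, D. Hsu. Support vector machines and linear regression coincide with very high-dimensional features. NeurIPS, 2021.

[BKN+26] N. Barnfield, J. Kim, E. Nichani, J. D. Lee, Y. M. Lu. Sharp capacity thresholds in linear associative memory: From top-1 retrieval to tail-average learning. arXiv:2605.05189.

[BLLT20] P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. PNAS, 2020.

[BV21] P. Baldi, R. Vershynin. A theory of capacity and sparse neural encoding. arXiv:2102.10148.

[Gar88] E. Gardner. The space of interactions in neural network models. J. Phys. A, 1988.

[GGM26] A. Giorlandino, S. Goldt, A. Maillard. Factual recall in linear associative memories: Sharp asymptotics and mechanistic insights. arXiv:2605.10795.

[HB21] L. Hui, M. Belkin. Evaluation of neural architectures trained with square loss vs cross-entropy in classification tasks. ICLR, 2021.

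[HMX21] D. Hsu, V. Muthukumar, J. Xu. On the proliferation of support vectors in high dimensions. AISTATS, 2021.

[KL17] V. Koltchinskii, K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. Bernoulli, 2017.

[LM23] K.-W. Lai, V. Muthukumar. General loss functions lead to (approximate) interpolation in high dimensions. arXiv:2303.07475.

[LSG+21] B. Loureiro, G. Sicuro, C. Gerbelot, A. Pacco, F. Krzakala, L. Zdeborová. Learning Gaussian mixtures with generalised linear models: Precise asymptotics in high-dimensions. NeurIPS, 2021.

[LZZ25] J. Lyu, K. Zhou, Y. Zhong. A statistical theory of overfitting for imbalanced classification. arXiv:2502.11323.

[MNS+21] V. Muthukumar, A. Narang, V. Subramanian, M. Belkin, D. Hsu, A. Sahai. Classification vs regression in overparameterized regimes: Does the loss function matter? JMLR, 2021.

[MRSY19] A. Montanari, F. Ruan, Y. Sohn, J. Yan. The generalization error of max-margin linear classifiers. arXiv:1911.01544.

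[Owe07] A. Owen. Infinitely imbalanced logistic regression. JMLR, 2007.

[Pin94] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.

[RV13] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. Electron. Commun. Probab., 2013.

[SAS22] V. Subramanian, R. Arya, A. Sahai. Generalization for multiclass classification with overparameterized linear models. NeurIPS, 2022.

[SB14] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[SHN+18] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR, 2018.

[TOH15] C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. COLT, 2015.

[TOS20] C. Thrampoulidis, S. Oymak, M. Soltanolkotabi. Theoretical insights into multiclass classification: A high-dimensional asymptotic view. NeurIPS, 2020.

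[WMT21] K. Wang, V. Muthukumar, C. Thrampoulidis. Benign overfitting in multiclass classification: All roads lead to interpolation. arXiv:2106.10865.

[WS23] D. X. Wu, A. Sahai. Precise asymptotic generalization for multiclass classification with overparameterized linear models. NeurIPS, 2023.

## A Lemmas used in the proofs of the main results

### A.1 Auxiliary results

Besides standard scalar and Gaussian concentration, we use the following facts.

**(F1)** [RV13] For a standard Gaussian vector $\xi$, with probability at least $1-2e^{-t}$,
$$|\xi^\top A\xi-\operatorname{tr}A|\le C(\sqrt t\|A\|_F+t\|A\|_2).$$

**(F2)** [KL17] Let $\hat A$ be the sample covariance of $n'$ independent $\mathcal N(0,A)$ vectors, with $\|A\|_2\le1$. If $t\ge1$ and $\operatorname{tr}A+t\le n'$, then $\|\hat A-A\|_2\le C\sqrt{(\operatorname{tr}A+t)/n'}$ with probability at least $1-e^{-t}$.

**(F3)** Gordon's inequality, in the form of [TOH15, Theorem 3]. Let $G$ have independent $\mathcal N(0,\Sigma)$ columns, and let $g\sim\mathcal N(0,\Sigma)$ and $\xi\sim\mathcal N(0,I)$ be independent. For $b,u$ ranging over compact sets and $\Psi$ continuous,
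$$\mathbb P\Big(\min_b\max_u\big[u^\top Gb+\Psi(b,u)\big]<t\Big)\le2\,\mathbb P\Big(\min_b\max_u\big[\|b\|_2g^\top u+\|u\|_\Sigma\xi^\top b+\Psi(b,u)\big]\le t\Big).$$

**(F4)** [Pin94] For independent centered vectors $\xi_j$ in a Hilbert space and $q\ge2$,
$$\Big(\mathbb E\big\|\textstyle\sum_j\xi_j\big\|^q\Big)^{1/q}\le C\sqrt q\,\big(\textstyle\sum_j\mathbb E\|\xi_j\|^2\big)^{1/2}+Cq\,\big(\mathbb E\max_j\|\xi_j\|^q\big)^{1/q}.$$

**(F5)** Symmetrization and contraction [SB14, Chapter 26]. With independent random signs $\varepsilon_j$, we have $\mathbb E\sup_f(\hat{\mathbb E}f-\mathbb Ef)\le2\,\mathbb E\sup_f\hat{\mathbb E}[\varepsilon f]$. Applying an $L$-Lipschitz function to each sample's value of $f$ multiplies the last expectation by at most $L$. The function may depend on the sample.

### A.2 Proof of Lemma 1

Each listed vector has covariance at most $C\Sigma/m$. Each listed $B$ commutes with $\Sigma$ and satisfies $0\preceq B\preceq R$. So $z^\top Bz'$ is a quadratic form in a standard Gaussian vector, whose matrix has operator norm at most $C/m$ and Frobenius norm at most $\frac Cm\|\Sigma R\|_F\le Cs/\sqrt m$.

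Apply (F1) with $t=4\ell$ and take a union bound over the $O(k^2)$ forms. Every deviation is at most $C\ell/\sqrt m\le C\ell^{-4}$. ∎

### A.3 Proof of Lemma 2

We have
$$\hat\Sigma:=\tfrac1nXX^\top=\hat{\mathbb E}[gg^\top]-\operatorname{avg}_b\bar g_b\bar g_b^\top+\operatorname{avg}_b\bar x_b\bar x_b^\top.$$
The first two terms together are $1/n$ times a Wishart matrix with $n-k$ degrees of freedom. Applying (F2) with $A=\Sigma R$ gives $\hat\Sigma+\lambda I\succeq\frac12(\Sigma+\lambda I)$ w.h.p.

The normal equations are $(\hat\Sigma+\lambda I)w_{\lambda,c}=\bar x_c/k$. Therefore
$$\|v_c-(k+a)w_{\lambda,c}\|_+\le2\big\|(\hat\Sigma-\Sigma)v_c-\tfrac ak\bar x_c\big\|_R.$$
Put $h_j=v_c^\top g_j$ and $s_c=\|v_c\|_\Sigma$. By Lemma 1, the vector on the right equals
$$\big(\hat{\mathbb E}[hg]-\Sigma v_c\big)+\operatorname{avg}_b(\epsilon_b\bar x_b+\epsilon_b'\bar g_b),\qquad|\epsilon_b|,|\epsilon_b'|\le C\ell^{-4}.$$
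The second part has $R$-norm $O(\ell^{-4})$, by Lemma 1 and $a\le k$. Given $v_c$ and the $h_j$, the first part is Gaussian, with mean $(\hat{\mathbb E}h^2/s_c^2-1)\Sigma v_c$ and covariance at most $(\hat{\mathbb E}h^2)\Sigma/n$. With probability $1-Ck^{-2}$, its $R$-norm is at most $Cs_c\sqrt{(d+\ell)/n}\le C\ell^{-2}$. A union bound over $c$ finishes the proof. ∎

### A.4 Proof of Lemma 3

Fix $c$, and condition on $\bar x_c$ and all the means $\mu_b$. By Lemma 1 we may assume that $\|v_c\|_\Sigma^2\le s^2+1$, that $\|\mu_b\|_R^2\le Cd/m$, and that $|v_c^\top\mu_b|\le1$ for $b\ne c$.

**Reduction to a min-max problem.** Expand the residuals $x_j-\bar x_c$, $j\in I_c$, in an orthonormal basis of $\mathbf 1_m^\perp$. This gives $m-1$ independent $\mathcal N(0,\Sigma)$ vectors. Let $G$ have these columns, followed by the $q_j$ with $j\notin I_c$. Put $r=4+2\sqrt{4+K}$ and $t=s^2+7\log\ell-2$, and define
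$$\mathcal U=\{u:\|u\|_+\le r,\ u^\top v_c=u^\top\Sigma v_c=0,\ \max_b|u^\top\mu_b|\le1\},\qquad\mathcal C=\{0\}^{m-1}\times(-\infty,t]^{n-m}.$$
Every $u\in\mathcal U$ has $u^\top\bar x_c=0$. It therefore suffices to show that the closed convex set $G^\top(v_c+\mathcal U)-\mathcal C$ contains the centered ball of radius $\sqrt d$.

The support function of this set at a unit vector $b$ is infinite unless the last $n-m$ coordinates of $b$ are nonpositive. Let $\mathcal B$ be the set of such unit vectors, let $y^0=(0,\dots,0,t,\dots,t)$, and let $h=G^\top v_c$. We must show that
$$\min_{b\in\mathcal B}\max_{u\in\mathcal U}\big[u^\top Gb+b^\top(h-y^0)\big]\ge\sqrt d.$$
Because $u^\top\Sigma v_c=0$, the process $(G^\top u)_{u\in\mathcal U}$ is independent of $h$. So (F3) applies conditionally on $h$. For any $u_0\in\mathcal U$, the auxiliary value is at least
$$g^\top u_0-\operatorname{dist}\big(h+\|u_0\|_\Sigma\,\xi,\ \mathcal C\big).\tag{14}$$

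**Bounding the auxiliary value.** Each estimate below fails with probability $O(k^{-2})$.

Let $\Pi$ be the orthogonal projection onto the complement of $\operatorname{span}(R^{1/2}v_c,R^{1/2}\Sigma v_c)$, and take
$$u_0=rR^{1/2}\Pi R^{1/2}g\,/\,\|\Pi R^{1/2}g\|_2.$$
The denominator has second moment at least $d-2$, so by Gaussian concentration it is at least $\sqrt d/2$. Thus $g^\top u_0\ge r\sqrt d/2$. Each $\mu_b^\top R^{1/2}\Pi R^{1/2}g$ is Gaussian with variance at most $Cd/m$. Hence $\max_b|u_0^\top\mu_b|\le C\sqrt{\ell/m}\le1$, and $u_0\in\mathcal U$.

Given $g$, the vector $h+\|u_0\|_\Sigma\xi$ has independent centered Gaussian entries of variance at most $\sigma^2=s^2+1+r^2$. Using $t^2/(2\sigma^2)\ge t-\sigma^2/2$ and $ne^{-s^2/2}=d\ell^5$, we get
$$\mathbb E\operatorname{dist}^2\le m\sigma^2+n\sigma^2e^{-t^2/(2\sigma^2)}\le(2+K)d+C\sigma^2d\ell^{-2}\le(3+K)d.$$
The distance is a $\sigma$-Lipschitz function of a standard Gaussian vector, and $\sigma\sqrt\ell=o(\sqrt d)$. So it is at most $\sqrt{(4+K)d}$. Therefore (14) is at least $2\sqrt d$. A union bound over $c$ finishes the proof. ∎

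### A.5 Proof of Lemma 4

**Construction.** Condition on the $v_c$, and assume that their Gram matrices are as in Lemma 1. The weights of different samples will be i.i.d., so we drop the index $j$. Put $s_c=\|v_c\|_\Sigma$ and $\bar s^2=s^2+1$. With fresh independent standard normals $\xi_c$, define the standard normal variables
$$Z_c=\big(v_c^\top g+\sqrt{\bar s^2-s_c^2}\,\xi_c\big)/\bar s.$$
Choose $t$ so that $\mathbb E[Z_c\mid Z_c>t]=\varphi(t)/Q(t)=\zeta\bar s$. Since $\zeta\bar s\ge1$, we have $0<t<\zeta\bar s$. Set
$$\phi_c=\frac{\mathbf 1\{Z_c>t\}}{Q(t)},\qquad\rho=\operatorname{avg}_c\phi_c,\qquad\psi_c=\frac{\phi_c}{\max(\rho,1)}+(1-\rho)_+,\qquad\pi_c=\frac{\psi_c}k.$$
Then $\sum_c\pi_c=1$, $\ \mathbb E\phi_c=1$ and $\mathbb E[\phi_cg]=\zeta\Sigma v_c$. Moreover,
$$|\psi_c-\phi_c|\le(1+\phi_c)|\rho-1|,\qquad\operatorname{avg}_c|\psi_c-\phi_c|=|\rho-1|.\tag{15}$$
By (4) and (5), both $\phi_c$ and $\psi_c$ are at most
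$$H:=1+\frac{\zeta\bar s}{\varphi(t)}\le C\sqrt\ell\,e^{s^2/2}=C\ell^{-9/2}\,\frac nd.$$
In particular, $H/k\le\ell^{-4}$.

**Near independence.** Distinct $Z_c$ have correlation at most $\varrho=C\ell^{-4}/\bar s^2$ in absolute value. The covariance matrix of any two or three of them lies between $(1-2\varrho)I$ and $(1+2\varrho)I$. Their joint density therefore lies between the corresponding product densities, up to factors $1+O(\varrho)$. Also,
$$Q\big(t/\sqrt{1\pm2\varrho}\big)/Q(t)=1+O\big(\varrho(1+t^2)\big)=1+O(\ell^{-4}).$$
So a product of two or three distinct $\phi_c$ has mean $1+O(\ell^{-4})$. Expanding the square, and bounding repeated factors by $H$, gives
$$\mathbb E\big[(1+\phi_c)(\rho-1)^2\big]\le C(\ell^{-4}+H/k)\le C\ell^{-4}.\tag{16}$$

**Part (a).** We have $\pi_c\le H/k$. Bernstein's inequality gives $\hat{\mathbb E}\psi_c\le3$ for all $c$, since $\mathbb E\psi_c\le2$ and $n/H\ge m$.

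**Part (b).** The variance of $Z_c$ given $Z_c>t$ is $1-\zeta\bar s(\zeta\bar s-t)$. It is nonnegative, so $\zeta\bar s-t\le1/\bar s$, and hence $\mathbb E[\phi_c|Z_c-\zeta\bar s|]\le2/\bar s$.

Now $v_c^\top g$ equals $s_c^2Z_c/\bar s$ plus an independent centered normal of variance at most $2$. Also $|\zeta s_c^2-s^2|\le C$. Thus $\mathbb E[\phi_c|v_c^\top g-s^2|]\le C$. The same bound holds for $\psi_c\le\phi_c+|\rho-1|$, by (16). Finally, $\sum_c\pi_c|v_c^\top g-s^2|$ is at most $\max_c|v_c^\top g-s^2|$, whose second moment is $O(\ell^2)$. Chebyshev's inequality gives (b).

**Part (c).** If $\|w\|_\Sigma\le1$, conditioning on $Z_c$ shows that $\mathbb E[(1+\phi_c)(w^\top g)^2]\le C\ell$. By (15), (16) and Cauchy–Schwarz,
$$\|\mathbb E[\psi_cg]-\zeta\Sigma v_c\|_R\le\|\mathbb E[(\psi_c-\phi_c)g]\|_{\Sigma^{-1}}\le C\ell^{-3/2}.$$
The same conditioning gives
$$\tfrac1n\mathbb E\big[\psi_c^2\|g\|_R^2\big]\le CH(d+\ell)/n\le C\ell^{-9/2}.\tag{17}$$
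Apply (F4) with $q=\ell$. By (5) and Gaussian concentration, $\max_j\|g_j\|_R$ has $L^q$-norm $O(\sqrt d)$. So $\|(\hat{\mathbb E}-\mathbb E)[\psi_cg]\|_R$ has $L^q$-norm at most
$$C\ell^{-7/4}+C\ell H\sqrt d/n\le C\ell^{-7/4}.$$
It exceeds $e^2$ times this bound with probability at most $k^{-2}$. A union bound gives (c).

**Part (d).** The function being averaged is
$$F_f=\Big(\sum_c\pi_c\cos f_c^\top g\Big)^2+\Big(\sum_c\pi_c\sin f_c^\top g\Big)^2\in[0,1].$$
Use (F5) to symmetrize and to remove the two squares. The supremum then splits over classes, because each $f_c$ is constrained separately. Contract once more to remove the cosine and sine. By (17),
$$\mathbb E\sup_f(\hat{\mathbb E}F_f-\mathbb EF_f)\le8\ell\operatorname{avg}_c\mathbb E\big\|\hat{\mathbb E}[\varepsilon\psi_cg]\big\|_R\le C\ell^{-5/4}.$$
By the bounded-differences inequality, the supremum is at most $C/\ell$ w.h.p.

It remains to bound $\mathbb EF_f$. By (15) and (16), replacing $\pi_c$ by $\phi_c/k$ changes it by $O(\ell^{-2})$. Let $w'$ be the component of $f_b-f_c$ that is $\Sigma$-orthogonal to $v_b$ and $v_c$. Then $w'^\top g$ is independent of $(v_b^\top g,v_c^\top g,\xi_b,\xi_c)$, so
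$$\big|\mathbb E\big[\phi_b\phi_ce^{\mathrm i(f_b-f_c)^\top g}\big]\big|\le\mathbb E[\phi_b\phi_c]\,e^{-r_{bc}^2/2}.$$
For $b\ne c$ the first factor on the right is $1+O(\ell^{-4})$. The terms with $b=c$ contribute at most $H/k$ in total. This proves (d). ∎

### A.6 Proof of Lemma 5

Pair up the samples within each class. The differences, divided by $\sqrt2$, are $n'\ge n/3$ independent $\mathcal N(0,\Sigma)$ vectors $z_i$, and $\sum_j|w^\top x_j|\ge\sqrt2\sum_i|w^\top z_i|$. By (F5), the variable
$$\sup_{\|w\|_+\le1}\Big(\sqrt{2/\pi}\,\|w\|_\Sigma-\frac1{n'}\sum_i|w^\top z_i|\Big)$$
has mean at most $2\sqrt{d/n'}$. It is $n'^{-1/2}$-Lipschitz in the whitened data, so it is $O(\ell^{-5/2})$ w.h.p. The first claim follows from $\|w\|_\Sigma\ge\|w\|_+-\sqrt\lambda\|w\|_2$.

For the second claim, Lemma 1 gives $|v_c^\top x_j|\le|v_c^\top g_j|+a\mathbf 1\{y_j=c\}+1$. W.h.p. $\hat{\mathbb E}(v_c^\top g)^2\le2\|v_c\|_\Sigma^2$ for all $c$. The bounds $s^2\le2\ell$ and $a\le k$ from (5) complete the proof. ∎
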